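# How Much Can Gossip Improve Local Kalman Filters? A Sharp Limit for Sensors of One Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed Kalman filter of Qin, Wang, Shi and Kang, each node runs a locally designed filter and the nodes then average their estimates by gossip. We determine how much this averaging can achieve when all sensors measure the same output, possibly with different accuracies. The error is measured on that output, and the benchmark is a noncooperating node of average information. We first prove a floor on the prediction error that holds on every network and for every protocol preserving the sum of the estimates. A corresponding floor holds for the filtering error if the nodes are equally informed or reach consensus. For plants with no eigenvalue outside the unit circle, these floors limit the improvement to a factor $(\pi d+1+\ln\omega)(\omega-1)/\ln\omega$. Here $d$ is the degree of the minimal polynomial of the state matrix, and $\omega$ is the determinant of the benchmark's normalized innovation covariance. Among such plants of order $m$, with $\omega$ fixed and $m\to\infty$, the largest improvement of the filtering error is
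$$\big(\pi m-\ln m+O(1)\big)\frac{\omega-1}{\ln\omega}.$$
Pairwise gossip on a ring of identical full-state sensors attains this value.

## I. Introduction

A wireless sensor network that tracks a dynamical system has to combine what its nodes know at a low communication cost. A common design lets each node filter the measurements of its neighborhood and then averages the resulting estimates [2], [3]. Qin, Wang, Shi and Kang [1] perform the averaging by randomized gossip [4] and leave the local Riccati recursions unchanged. Under an orthogonality condition, they state that the total mean square error is at most that of the noncooperative filters. Their result does not say how large the improvement can be.

Exact performance formulas are available for related filters. Carli et al. [5] consider a scalar random walk with identical sensors and show that the best gain depends on the amount of consensus. Del Favero and Zampieri [6] give a mean square analysis under random gossip. For that model it is elementary that averaging with an unchanged small gain removes at most about half of the error. For vector states, [3] and Qian et al. [7] express the errors of the diffusion and consensus-on-information filters through Lyapunov equations of network size. Such formulas are evaluated for one plant and one network at a time. We know of no earlier bound on the improvement that is uniform over plants, networks and protocols.

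Our analysis leads to a comparison between filtering and smoothing. Anderson and Chirarattananon [8] bounded the advantage of smoothing in terms of the peak signal-to-noise ratio, which is infinite when the plant has a pole on the unit circle. Butterworth spectra of order $m$ give the classical ratio $2m$ at high signal-to-noise ratio [9]. Our bounds use the sharp Remez inequality of Tikhonov and Yuditskii [10] and rearrangement on the circle [11].

The contributions, all for sensors of one type and for the error in the measured output, are the following.

1. Conservation of the sum of the estimates alone forces a floor on the prediction error. The protocol may be random, nonlinear or data dependent. The filtering error has a corresponding floor under equal information or consensus (Theorem 3.1).
2. We bound the improvement in terms of the minimal polynomial of the state matrix and the information per sample. The bound involves neither the network nor the numbers of states and outputs (Theorem 3.2).
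3. For plants of large order $m$ with no eigenvalue outside the unit circle and fixed $\omega$, the largest improvement of the filtering error, in units of $(\omega-1)/\ln\omega$, lies between $\pi m-\ln m-8$ and $\pi m-\ln m$. The lower bound is reached by the algorithm of [1], with the trace criterion used there (Theorem 4.1).

Section II sets up the problem. Section III gives the limits, and Section IV shows that they are sharp. Section V contains examples and Section VI concludes. The longer proofs are in the appendices.

**Notations.** $X'$ and $X^*$ are the transpose and the conjugate transpose. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A bar denotes an average over the nodes. The unit circle $\mathbb T$ carries the normalized measure $d\theta/2\pi$, which is used for the measure $|U|$ of a set, for integrals $\int_U$, and for the mean $\langle f\rangle$. $T_m$ is the Chebyshev polynomial of degree $m$.

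## II. Preliminaries and Problem Formulation

### A. System Model

The plant is
$$x_{k+1}=Ax_k+Bw_k,\qquad x_k\in\mathbb R^m,$$
where $w_k$ is standard white Gaussian noise, $Q=BB'$, and $x_0\sim N(0,\Pi_0)$ is independent of $w$. Let $C\neq0$ be a $p\times m$ matrix. We assume that $(A,B)$ is controllable and $(A,C)$ is detectable.

**Assumption 1 (one sensor type).** Sensor $l$ measures $Cx_k$ in white Gaussian noise of covariance $r_lI$, with $r_l>0$. These noises are independent of each other and of $(x_0,w)$.

After rescaling, this covers output matrices that are multiples of a common matrix, with noise covariances that are multiples of a common matrix. The simulation model of [1] is of this form.

Node $i\in\{1,\dots,n\}$ pools the measurements of its neighborhood $\mathcal N_i$. This is equivalent to observing
$$y^i_k=Cx_k+v^i_k,\qquad \operatorname{Cov}v^i_k=s_i^{-1}I,\qquad s_i=\sum_{l\in\mathcal N_i}r_l^{-1}.$$
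The $v^i_k$ of different nodes may be correlated. We scale $C$ so that $\bar s=1$.

### B. Estimation Algorithm and Gossip Step

Let $L^i_k$ be the Kalman gain that node $i$ would use without cooperation, starting from $\Pi_0$. It converges to a limit $L_i$. Algorithm 2 of [1] starts from $\hat x^i_{0|-1}=0$ and computes
$$\varphi^i_k=\hat x^i_{k|k-1}+L^i_k\big(y^i_k-C\hat x^i_{k|k-1}\big).$$
It then turns the $\varphi^i_k$ into estimates $\hat x^i_k$ by $K$ random pairwise averagings, and predicts $\hat x^i_{k+1|k}=A\hat x^i_k$.

We allow the gossip step to be any **conservative protocol**. By this we mean that the estimates have finite second moments and
$$\sum_i\hat x^i_k=\sum_i\varphi^i_k\qquad\text{for all }k. \tag{1}$$
Pairwise gossip with any $K$ is conservative, and so is diffusion with doubly stochastic weights.

The filtering error of the network is
$$\mathcal E=\liminf_{N\to\infty}\frac1{nN}\sum_{k=1}^N\sum_{i=1}^n\mathbb E\,\|C(x_k-\hat x^i_k)\|^2 .$$
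The prediction error $\mathcal E^-$ is defined in the same way from $\hat x^i_{k|k-1}$. Both may be infinite. When $C$ is a multiple of $I$, $\mathcal E$ is a multiple of the trace criterion of [1].

The next assumption is needed only for the filtering error. Its second alternative is Assumption 1 of [1].

**Assumption 2.** Either $s_1=\dots=s_n$, or the protocol reaches $\hat x^1_k=\dots=\hat x^n_k$ at every $k$.

### C. The Noncooperative Benchmark

The benchmark is a noncooperating node with $s=1$. Let $P^-$, $P$ and $L$ be its steady-state prediction covariance, filtering covariance and gain. Put
$$\Omega=I+CP^-C',\qquad \omega=\det\Omega>1 .$$
The errors of the benchmark are
$$\mathcal E_0^-=\operatorname{tr}(\Omega-I),\qquad \mathcal E_0=\operatorname{tr}(CPC')=\operatorname{tr}(I-\Omega^{-1}).$$
The best informed node does at least this well without cooperation. When the $s_i$ are equal, $\mathcal E_0^-$ and $\mathcal E_0$ are exactly the errors of the noncooperative network.

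Define $G(z)=C(zI-A)^{-1}B$ and, on $\mathbb T$,
$$\Sigma=I+GG^*,\qquad \mathcal I=\langle\ln\det\Sigma\rangle,\qquad \mathcal J=\langle\operatorname{tr}(I-\Sigma^{-1})\rangle .$$
Both numbers are positive because $G\not\equiv0$. The second is the Wiener smoothing error of the output. Let $h=\sum_j\ln^+|\lambda_j(A)|$.

**Lemma 2.1.** Let $P_i^-$ be the steady-state prediction covariance of node $i$ without cooperation. Put $\Omega_i=I+s_iCP_i^-C'$ and $M_i(z)=I+C(zI-A)^{-1}AL_i$. Then
$$I-CL_i=\Omega_i^{-1},\qquad M_i\Omega_iM_i^*=I+s_iGG^*\ \text{ on }\mathbb T. \tag{2}$$
Moreover $\mathcal I=\ln\omega-2h$ and $\frac1n\sum_i\Omega_i\le\Omega$.

*Proof.* The identities (2) are the gain formula and the spectral factorization given by the Riccati equation [13]. For the benchmark, put $A_c=A-ALC$, which is Schur stable. Then
$$\det\Sigma=\omega\,\frac{|\det(zI-A_c)|^2}{|\det(zI-A)|^2}, \tag{3}$$
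and Jensen's formula gives $\mathcal I=\ln\omega-2h$.

Write $P^-=X_w+X_v$, where $X_w=A_cX_wA_c'+Q$ and $X_v=A_cX_vA_c'+ALL'A'$. Using the gain $L$ at node $i$ would give the covariance $X_w+X_v/s_i$. Optimality of the Kalman gain therefore implies $s_iP_i^-\le s_iX_w+X_v$. Averaging over $i$ proves the last claim. ∎

### D. Problems of Interest

1. How small can $\mathcal E^-$ and $\mathcal E$ be made by the choice of network and protocol?
2. Which features of the plant limit the ratios $\mathcal E_0^-/\mathcal E^-$ and $\mathcal E_0/\mathcal E$?
3. What is the largest improvement over all plants of a given order?

## III. Limits on the Improvement Due to Gossip

### A. An Error Floor

**Theorem 3.1.** Under Assumption 1, every conservative protocol on every network satisfies
$$\mathcal E^-\ge\mathcal J,\qquad \frac{\mathcal E_0^-}{\mathcal E^-}\le\frac{\omega-1}{\mathcal J}.$$
If Assumption 2 also holds, then
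$$\mathcal E\ge\frac{\mathcal J}{\|\Omega\|},\qquad \frac{\mathcal E_0}{\mathcal E}\le\frac{\omega-1}{\mathcal J}.$$

The proof is in Appendix A. Thus gossip never brings the average prediction error below the smoothing error of one average node. By contrast, the centralized filtering error is at most $p/\sum_l r_l^{-1}$.

**Remark 1.** The improvement theorem of [1] assumes that the block diagonal matrix with blocks $(I-L_iC)A$ is orthogonal. These blocks are Schur stable, so that hypothesis cannot hold. We use no result of [1], and Theorem 3.1 does not assume that the gossip filter is stable.

### B. A Dimension-Free Bound

**Theorem 3.2.** Let $d$ be the degree of the minimal polynomial of $A$. Then
$$\mathcal I\le(\pi d+1+\mathcal I)\,\mathcal J .$$
Hence the improvement factors in Theorem 3.1, under the respective assumptions there, are at most
$$(\pi d+1+\ln\omega-2h)\,\frac{\omega-1}{\ln\omega-2h}. \tag{4}$$

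The proof is in Appendix B. If $h=0$ and each sample carries little information, so that $\omega$ is near 1, then (4) is near $\pi d+1$. For example, $d=2$ for any number of constant-velocity targets, however their noises and measurements are coupled.

## IV. The Largest Possible Improvement

Consider a ring of $n\ge3$ sensors with $\mathcal N_i=\{i-1,i,i+1\}$ and $r_l=3$, so that $s_i=1$. Each gossip round averages the estimates across a uniformly chosen edge, independently of everything else. Let $\lambda<1$ be the second largest eigenvalue of the mean averaging matrix.

Let $P_k$ be the filtering covariance of the benchmark at time $k$. Let $X_k$ be the part of $P_k$ caused by $x_0$ and $w$. Since the gains converge to a stabilizing gain, $X_k$ has a limit $X$.

**Lemma 4.1.** On this ring, the algorithm of [1] with $K$ rounds satisfies
$$\frac1n\sum_i\operatorname{Cov}(x_k-\hat x^i_k)\le X_k+3\big(n^{-1}+\lambda^K\big)P_k .$$
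If $p=1$, then $\mathcal E_0/(CXC')=(\omega-1)/\mathcal J$.

*Proof.* Let $W_k$ be the product of the averaging matrices used at time $k$. All nodes have the same gains and $W_k\mathbf 1=\mathbf 1$. So the error caused by $x_0$ and $w$ is common to all nodes and has covariance $X_k$.

The rest of the stacked error is uncorrelated with this part and equals
$$-\sum_{j\le k}\big((W_k\cdots W_jD)\otimes\Psi_{k,j}\big)\nu_j .$$
Here $\nu_j$ is the stacked sensor noise, of covariance $3I$, and $D$ is the three-point averaging matrix. The matrices $\Psi_{k,j}$ describe the response of one filter to its measurement noise, so $\sum_j\Psi_{k,j}\Psi_{k,j}'\le P_k$.

Doubly stochastic matrices have norm one. Hence $\|W_k\cdots W_jD\|_F\le\|W_k\|_F$. By [4], $\mathbb E\|W_k\|_F^2\le1+(n-1)\lambda^K$. This proves the inequality.

If $p=1$, the transfer function from $w$ to the filtering error of the output is $G/(\omega M)$ up to a delay, where $M$ is the benchmark's $M_i$. By (2), $\omega|M|^2=1+GG^*$. Thus $CXC'=\mathcal J/\omega$, while $\mathcal E_0=1-1/\omega$. ∎

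The factor $(\omega-1)/\mathcal J$ in Theorem 3.1 is therefore exact for every single-output plant. The next theorem maximizes it.

**Theorem 4.1.** For every $\omega>1$ there is an $m_0$ such that the following holds for all $m\ge m_0$.

(a) Every plant of order $m$ with $h=0$ and $\det\Omega=\omega$, with any number of outputs, satisfies
$$\frac{\omega-1}{\mathcal J}\le(\pi m-\ln m)\,\frac{\omega-1}{\ln\omega}.$$
This bounds the improvement factors in Theorem 3.1, under the respective assumptions there.

(b) There is a plant of order $m$ with all eigenvalues equal to 1, $Q>0$, $C=I$ and $\det\Omega=\omega$ that has the following property. On every sufficiently large ring, with sufficiently many rounds for that ring, the algorithm of [1] achieves
$$\frac{\mathcal E_0}{\mathcal E}\ge(\pi m-\ln m-8)\,\frac{\omega-1}{\ln\omega}.$$

The proof is in Appendix C. Since $d\le m$, part (b) also shows that the coefficient $\pi$ in (4) cannot be lowered.

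## V. Examples

**Example 5.1 (the simulation model of [1]).** Let $A=1.01I_2$ and $Q=2\cdot10^{-5}I_2$, with isotropic full-state sensors. Suppose that the mean information matrix of a neighborhood is $8I_2$, so that $C=\sqrt8\,I_2$ and $g^2=1.6\cdot10^{-4}$ is the normalized process noise variance.

By (2), $\Omega=\omega_1I$, where $\omega_1$ is the larger root of
$$\omega_1+1.0201/\omega_1=2.0201+g^2 .$$
This gives $\omega_1\approx1.02634$, $\mathcal E_0\approx0.05132$ and $\mathcal J=2g^2/(\omega_1-1.0201/\omega_1)\approx0.009873$.

For pairwise gossip, $\mathcal E^-=1.0201\,\mathcal E+2g^2$. The prediction floor therefore gives $\mathcal E_0/\mathcal E<5.5$ without Assumption 2. This holds for every $n$, every graph, every $K$ and every distribution of sensor accuracies with the stated mean.

**Example 5.2 (unmeasured states are not covered).** Let $0<a<1$ and
$$A=\begin{pmatrix}1&0\\1&a\end{pmatrix},\qquad B=\begin{pmatrix}2^{-1/2}\\0\end{pmatrix},\qquad C=(1\ \ 0).$$
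The Riccati equation gives $P_{11}^-=1$, $\omega=2$ and $AL=(1/2,\ l)'$, with $l=P_{12}^-=1/(2-a)$. The prediction error of the second state obeys
$$\epsilon_{2,k+1}=a\,\epsilon_{2,k}+(1-l)\,\epsilon_{1,k}-l\,v_k .$$
Hence $P^-_{22}\ge1/(4(1-a^2))$.

The part of $\epsilon_1$ caused by $w$ has variance $2/3$. Since $1-l\le1-a$, the corresponding part of $\epsilon_2$ has variance at most $2/3$. By Lemma 4.1, gossip on large rings with many rounds reduces the full-state prediction error by a factor that is unbounded as $a\to1$. So the restriction to the measured output is necessary.

## VI. Conclusions

For sensors of one type, averaging locally designed Kalman filters improves the error in the measured output by a factor that does not grow with the network. For plants without exponentially growing modes and at fixed information per sample, we have determined the largest improvement of the filtering error, under Assumption 2, up to a bounded additive term. A larger improvement requires gains that account for the cooperation, or an exchange that does not preserve the sum of the estimates.

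We have not determined the constant term in Theorem 4.1, or whether its upper bound holds with $d$ in place of $m$. Networks whose neighborhoods measure different outputs also remain open.

## Appendix A: Proof of Theorem 3.1

**Step 1: a conservation law.** Put $\epsilon^i_k=x_k-\hat x^i_{k|k-1}$ and $\eta^i_k=C\epsilon^i_k$. By (1),
$$\bar\epsilon_{k+1}=A\bar\epsilon_k+f_k,\qquad f_k=Bw_k-\frac1n\sum_iAL^i_k(\eta^i_k+v^i_k).$$
Let $\chi(z)=\det(zI-A)=\sum_r\chi_rz^r$ and $\chi(z)C(zI-A)^{-1}=\sum_{r<m}\Theta_rz^r$. The Cayley–Hamilton theorem eliminates the state:
$$\sum_{r\le m}\chi_r\,\bar\eta_{k-m+r}=\sum_{r<m}\Theta_r\,f_{k-m+r}\qquad(k\ge m). \tag{5}$$

Assume $\mathcal E^-<\infty$, since otherwise there is nothing to prove. Take a sequence of horizons $N$ along which the lower limit is attained. Set $w_k=0$ for $k<0$. By a diagonal argument, we may assume that the limits
$$Z^i_j=\lim_N\frac1N\sum_{k=1}^N\mathbb E[\eta^i_k\,w_{k-j}']$$
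exist for all $i$ and all $j\in\mathbb Z$. Bessel's inequality gives $\sum_j\|\mathbb E[\eta^i_kw'_{k-j}]\|_F^2\le\mathbb E\|\eta^i_k\|^2$. By convexity and Fatou's lemma, the functions $Z^i(z)=\sum_jZ^i_jz^{-j}$ lie in $L^2(\mathbb T)$ and
$$\frac1n\sum_i\langle\|Z^i\|_F^2\rangle\le\mathcal E^- . \tag{6}$$

Multiply (5) by $w_{k-m-j}'$, take expectations, and average over $m\le k\le N$. Three facts allow us to pass to the limit.

- The terms containing $v^i_k$ vanish, by independence.
- A fixed backward shift of $k$ changes an average by $O(N^{-1/2})$, because $\mathbb E\|\eta^i_k\|^2=O(N)$ for $k\le N$.
- Replacing $L^i_k$ by $L_i$ changes an average by $o(1)$, by the Cauchy–Schwarz inequality.

With $\delta_j$ equal to 1 at $j=0$ and 0 otherwise, we obtain
$$\sum_r\chi_r\bar Z_{j+r}=\sum_r\Theta_r\Big(B\delta_{j+r}-\frac1n\sum_iAL_iZ^i_{j+r}\Big).$$
Form the Fourier series and divide by $\chi$. This gives
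$$\frac1n\sum_iM_iZ^i=G\qquad\text{almost everywhere on }\mathbb T. \tag{7}$$

**Step 2: the prediction error.** Since $\Omega_i\ge I$ and $\bar s=1$, (2) implies $\frac1n\sum_iM_iM_i^*\le\Sigma$. Thus $n^{-1/2}\Sigma^{-1/2}[M_1\ \cdots\ M_n]$ is a contraction. By (7),
$$\frac1n\sum_i\|Z^i\|_F^2\ge\|\Sigma^{-1/2}G\|_F^2=\operatorname{tr}(I-\Sigma^{-1}).$$
Together with (6), this proves $\mathcal E^-\ge\mathcal J$.

**Step 3: the filtering error.** Under Assumption 2, either the gains or the errors $\eta^i_k$ agree across nodes for $k\ge1$. In both cases $\frac1n\sum_iL^i_k\eta^i_k=\bar L_k\bar\eta_k$. So the mean filtering error $\bar e_k$ satisfies
$$C\bar e_k=(I-C\bar L_k)\bar\eta_k-\frac1n\sum_iCL^i_kv^i_k,\qquad I-C\bar L_k\to Y:=\frac1n\sum_i\Omega_i^{-1}.$$

Assume $\mathcal E<\infty$ and take horizons attaining it. By convexity, $C\bar e_k$ has average power at most $\mathcal E$ along these horizons. Since $Y>0$, the average power of $\bar\eta_k$ is bounded. Step 1, applied to $\bar\eta_k$ with the gain $\bar L_k$, now gives a function $Z$ with
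$$\bar MZ=G,\qquad \langle\|YZ\|_F^2\rangle\le\mathcal E .$$

Average the positive semidefinite matrices
$$\begin{pmatrix}M_i\Omega_iM_i^*&M_i\\M_i^*&\Omega_i^{-1}\end{pmatrix}$$
and take a Schur complement. By (2), this yields $\bar MY^{-1}\bar M^*\le\Sigma$. As in Step 2, $\|Y^{1/2}Z\|_F^2\ge\operatorname{tr}(I-\Sigma^{-1})$. Convexity of the matrix inverse and Lemma 2.1 give $Y\ge\Omega^{-1}\ge I/\|\Omega\|$. Hence $\mathcal E\ge\mathcal J/\|\Omega\|$.

**Step 4: the ratios.** Let $\omega_1\ge\dots\ge\omega_p\ge1$ be the eigenvalues of $\Omega$. Then $\mathcal E_0^-=\sum_j(\omega_j-1)\le\omega-1$. Also,
$$\|\Omega\|\,\mathcal E_0\le\omega_1-1+\omega_1\sum_{j\ge2}(\omega_j-1)\le\omega_1-1+\omega_1\Big(\prod_{j\ge2}\omega_j-1\Big)=\omega-1 .$$
This completes the proof. ∎

## Appendix B: Proof of Theorem 3.2

We use standard facts of logarithmic potential theory [14]. Let $F\subset\mathbb T$ be a nonempty finite union of nondegenerate closed arcs, with equilibrium measure $\mu_F$. Its Green function
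$$g_F(\zeta)=\int\ln|z-\zeta|\,d\mu_F(z)-\ln\operatorname{cap}F$$
is continuous and nonnegative, and it decreases when $F$ grows. For $0\le\ell<1$ put
$$t(\ell)=\operatorname{arccosh}\sec\frac{\pi\ell}2=\int_0^{\pi\ell/2}\sec x\,dx\le\frac\pi2\cdot\frac{\ell}{1-\ell}.$$
The last inequality follows from $\cos(\pi\ell/2)\ge1-\ell$.

Theorem 1.2 of [10] states the following. A polynomial of degree $N$ that is bounded by 1 on a subset of $\mathbb T$ of measure $1-\ell$ is bounded by $T_N(\sec(\pi\ell/2))$ on all of $\mathbb T$.

Apply this to the Fekete polynomials of $F$, normalized on $F$, and take $N$th roots. This gives $g_F\le t(1-|F|)$ on $\mathbb T$. The function $\tau_F=g_F-\ln^+|\zeta|$ is harmonic off $\mathbb T$, including at infinity. By the maximum principle,
$$0\le\tau_F\le t(1-|F|)\qquad\text{on }\mathbb C. \tag{8}$$

**Lemma B.1.** Let $H$ be a rational matrix with $p$ rows and singular values $\sigma_1\ge\dots\ge\sigma_p$. Suppose that $\|H(\infty)\|<1$ and that $aH$ is polynomial for a monic scalar polynomial $a$ of degree $d$. If $\ell_k=|\{z\in\mathbb T:\sigma_k(z)>1\}|<1$ for all $k$, then
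$$\sum_k\langle\ln^+\sigma_k\rangle\le d\sum_kt(\ell_k).$$

*Proof.* For $0\le k\le p$, the function
$$V_k=\max_{0\le j\le k}\big\{\ln\|\wedge^j(aH)\|+(k-j)\ln|a|\big\}$$
is subharmonic on $\mathbb C$. Off the zeros of $a$ it equals $k\ln|a|+\sum_{j\le k}\ln^+\sigma_j$. In particular, it equals $k\ln|a|$ near infinity. Therefore $V_k(z)=\int\ln|z-\zeta|\,d\nu_k(\zeta)$ for a compactly supported positive measure $\nu_k$ of mass $kd$.

Let $\nu$ be the counting measure of the zeros of $a$, and put $\gamma_k=\nu_k-\nu_{k-1}-\nu$. This signed measure has total mass zero, and off the zeros of $a$,
$$\ln^+\sigma_k(z)=\int\ln|z-\zeta|\,d\gamma_k(\zeta). \tag{9}$$

The set $\{z\in\mathbb T:\sigma_k(z)\le1\}$ is semialgebraic, so it is a finite union of arcs and points. Let $F_k$ be the closure of its interior in $\mathbb T$. Then $|F_k|=1-\ell_k$ and $F_1\subset\dots\subset F_p$. Hence the functions $\tau_k=\tau_{F_k}$ satisfy $\tau_1\ge\dots\ge\tau_p\ge\tau_{p+1}:=0$.

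The left side of (9) vanishes on $F_k$ outside a finite set, and $\mu_{F_k}$ has no atoms. Integrating (9) against $\mu_{F_k}$ therefore gives $\int g_{F_k}\,d\gamma_k=0$. Averaging (9) over $\mathbb T$ then gives
$$\langle\ln^+\sigma_k\rangle=\int\ln^+|\zeta|\,d\gamma_k=-\int\tau_k\,d\gamma_k .$$
Summation by parts yields
$$\sum_k\langle\ln^+\sigma_k\rangle=\sum_k\int\tau_k\,d\nu-\sum_k\int(\tau_k-\tau_{k+1})\,d\nu_k\le\sum_k\int\tau_k\,d\nu .$$
Now apply (8). ∎

*Proof of Theorem 3.2.* Let $e^{u_1}\ge\dots\ge e^{u_p}\ge1$ be the eigenvalues of $\Sigma$. For $s>0$ put
$$\Phi(s)=\sum_k\langle(u_k-s)_+\rangle\le\mathcal I,\qquad \ell(s)=\sum_k|\{u_k>s\}| .$$
If $\ell(s)<1$, apply Lemma B.1 to $H=e^{-s/2}[\,I\ \ G\,]$, with $a$ the minimal polynomial of $A$. It gives $\Phi\le\pi d\,\ell/(1-\ell)$, that is, $\Phi\le(\pi d+\Phi)\ell$. The latter inequality is trivial if $\ell(s)\ge1$. So
$$\Phi(s)\le(\pi d+\mathcal I)\,\ell(s)\qquad\text{for all }s>0 .$$
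By Fubini's theorem, $\int_0^\infty e^{-s}\ell(s)\,ds=\mathcal J$ and $\int_0^\infty e^{-s}\Phi(s)\,ds=\mathcal I-\mathcal J$. Hence $\mathcal I-\mathcal J\le(\pi d+\mathcal I)\mathcal J$. The bound (4) follows from Lemma 2.1. ∎

## Appendix C: Proof of Theorem 4.1

Throughout, $\mathcal I=\ln\omega$ is fixed, and $o(1)$ refers to $m\to\infty$, uniformly over the plants considered.

### A. A Rearrangement Inequality

For $0<\ell<1$, let $U=\{|\theta|<\pi\ell\}$ and $F=\mathbb T\setminus U$. Put
$$\phi(\theta)=\frac{\sin(\pi\ell/2)}{|\sin(\theta/2)|},\qquad \beta=(1-\phi^2)^{-1/2}-1\quad\text{on }F .$$
We use the classical formulas for an arc. The measure $\mu_F$ has density $1+\beta$ on $F$, so $\int_F\beta=\ell$. On $U$,
$$g_F=\operatorname{arccosh}\frac{\cos(\theta/2)}{\cos(\pi\ell/2)} .$$
Thus $g_F$ is symmetric decreasing on $\mathbb T$, with maximum $t(\ell)$.

The next proof adapts the symmetrization method for nonlocal operators; compare [12].

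**Lemma C.1.** Let $u=\ln|b/\chi|^2$, where $b$ and $\chi$ are nonzero polynomials of degree at most $m$. Its symmetric decreasing rearrangement $u^\star$ on $\mathbb T$ satisfies
$$\int_Uu^\star\le2m\,t(\ell)+\int_F\beta u^\star .$$

*Proof.* For $0<r<1$, let $\mathsf P_r$ be convolution with the Poisson kernel, and put $c_r=\ln\frac2{1+r}$.

Up to an additive constant, the logarithm of the modulus of a linear factor is $f=\ln|1-\xi z|$ with $|\xi|\le1$. The function
$$f-\mathsf P_rf=\ln\frac{|1-\xi z|}{|1-r\xi z|}$$
has mean zero and is at most $c_r$. Its integral over any set $V$ therefore lies between $-(1-|V|)c_r$ and $|V|c_r$. Summing over the factors of $b$ and $\chi$ gives
$$\int_V(u-\mathsf P_ru)\le2mc_r .$$

Let $V^\star$ be any arc centered at $\theta=0$. Choose $V$ of the same measure with $\int_Vu=\int_{V^\star}u^\star$. The rearrangement inequality on the circle [11] says that $\langle f_1\mathsf P_rf_2\rangle\le\langle f_1^\star\mathsf P_rf_2^\star\rangle$ for nonnegative $f_1,f_2$. By truncating $u$ from below and adding a constant, it gives $\int_V\mathsf P_ru\le\int_{V^\star}\mathsf P_ru^\star$. Hence
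$$\int_{V^\star}(u^\star-\mathsf P_ru^\star)\le2mc_r .$$
Integrate this over the superlevel sets of $g_F$, and use the symmetry of $\mathsf P_r$:
$$\big\langle u^\star(g_F-\mathsf P_rg_F)\big\rangle\le2mc_r\,t(\ell). \tag{10}$$

Put
$$\psi_r=1-c_r^{-1}\ln\frac{|1-z|}{|1-rz|}.$$
This function is nonnegative and has mean one. Since $|1-rz|^2=(1-r)^2+r|1-z|^2$, it tends to zero uniformly away from $z=1$ as $r\to1$. So $\psi_r$ is an approximate identity.

The integral formula for $g_F$ gives $(g_F-\mathsf P_rg_F)/c_r=1-\psi_r*\mu_F$. The density of $\mu_F$ lies in $L^{3/2}$. So this function converges in $L^{3/2}$ to the function equal to $1$ on $U$ and to $-\beta$ on $F$. As $u^\star\in L^3$, we may divide (10) by $c_r$ and let $r\to1$. ∎

We also need the limit
$$\int_F\beta^{3/2}\sim\sqrt2\,\ell\qquad(\ell\to0). \tag{11}$$
To prove it, put $\theta=\pi\ell x$ and $\beta_0(x)=x(x^2-1)^{-1/2}-1$. Then $\beta=\beta_0(1/\phi)$ and $1/\phi\to x$. For small $\ell$, concavity of the sine gives $1/\phi\ge(x+1)/2$ on $1\le x\le1/\ell$. Since $\beta_0$ is decreasing, dominated convergence gives $\ell^{-1}\int_F\beta^{3/2}\to\int_1^\infty\beta_0^{3/2}dx$. With $x=(q+q^{-1})/2$, this integral equals
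$$\int_0^1\Big(\frac{2q^2}{1-q^2}\Big)^{1/2}dq=\sqrt2 .$$

### B. Proof of Part (a)

Put $u=\ln(\det\Sigma-1)$. By (3) and the Fejér–Riesz theorem, $u$ has the form required in Lemma C.1. Moreover,
$$\mathcal I=\langle\ln(1+e^u)\rangle,\qquad \mathcal J\ge\Big\langle1-\frac1{\det\Sigma}\Big\rangle=\Big\langle\frac{e^u}{1+e^u}\Big\rangle=:\mathcal J_0 .$$
Let $c=\pi m-\ln m$ and
$$f(u)=\ln(1+e^u)-c\,\frac{e^u}{1+e^u}.$$
It suffices to prove $\langle f(u)\rangle\le0$. Suppose instead that $\langle f(u)\rangle>0$, and put $\ell=|\{u>2\ln m\}|$. Then
$$\ell\le2\mathcal J_0<2\mathcal I/c=O(1/m).$$

We have two pointwise bounds for large $m$:
$$f(u)\le u-c+(c+1)m^{-2}\qquad(u\ge2\ln m),$$
$$f(u)\le-m\min(e^u,1)\qquad(u\le2\ln m).$$
The first follows from $f(u)=u+\ln(1+e^{-u})-c+c/(1+e^u)$. The second follows from $\ln(1+\rho)\le(1+\ln(1+\rho))\rho/(1+\rho)$ and $c-1-\ln(1+m^2)\ge2m$. In particular, $\ell>0$.

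Apply Lemma C.1 with this $\ell$. Since $t(\ell)=\pi\ell/2+O(\ell^3)$, we have $2mt(\ell)=\pi m\ell+o(\ell)$. Put $y=u^\star+\ln m$, so that $y\le3\ln m$ on $F$. Use the first pointwise bound on $U$, the second on $F$, and $\int_F\beta=\ell$. This gives
$$\langle f(u)\rangle\le\int_F\big(\beta y-\min(e^y,m)\big)+o(\ell). \tag{12}$$

We bound the integrand in each of the two cases. First,
$$\beta y-e^y\le\beta\ln\beta-\beta\le2\beta^{3/2}-3\beta .$$
Second, since $2\beta^{3/2}-3\beta\ge-1$,
$$\beta y-m\le-1+\frac{(3\beta\ln m)^{3/2}}{\sqrt{m-1}}\le(2+o(1))\beta^{3/2}-3\beta .$$
By (11) and (12),
$$\langle f(u)\rangle\le\big(2\sqrt2-3+o(1)\big)\ell<0$$
for large $m$. This contradiction proves $\mathcal I\le c\,\mathcal J$, which is part (a). ∎

### C. Proof of Part (b)

**A single-output plant.** Let $A$ be the $m\times m$ Jordan block with eigenvalue 1, and let $C=(1,0,\dots,0)$. By the choice of a column $B$, we can realize $G=b(z)/(z-1)^m$ for any real polynomial $b$ of degree less than $m$. The pair $(A,B)$ is controllable if $b(1)\ne0$.

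With $\phi$ as above, we choose the inverse Chebyshev spectrum
$$|G|^2=\frac1m\,\phi^2\,T_{m-1}(\phi)^2 .$$
Since $\phi=2\sin(\pi\ell/2)/|z-1|$, the product of this function with $|z-1|^{2m}$ is a polynomial of degree less than $m$ in $|z-1|^2$. It is nonnegative on $\mathbb T$ and positive at $z=1$. The Fejér–Riesz theorem supplies the required $b$.

On $F$ we have $|T_{m-1}(\phi)|\le1$. Hence
$$\mathcal J\le\ell+\frac1m\int_F\phi^2=\ell+\frac{\sin\pi\ell}{\pi m}\le\Big(1+\frac1m\Big)\ell . \tag{13}$$
On $U$ we have $\ln|G|^2\ge2(m-1)\operatorname{arccosh}\phi-\ln(4m)$. The substitution $x=1/\phi$ gives
$$\int_U\operatorname{arccosh}\phi\ge\frac2\pi\sin\frac{\pi\ell}2\int_0^1\operatorname{arccosh}\frac1x\,dx=\sin\frac{\pi\ell}2 .$$
Therefore
$$\mathcal I\ge2(m-1)\sin\frac{\pi\ell}2-\ell\ln(4m). \tag{14}$$

For $m\ge5$, the right side of (14) is at least $m\ell$. Also, $\mathcal I$ is continuous in $\ell$ and tends to zero with $\ell$. For large $m$ we can thus choose $\ell\le(\ln\omega)/m$ with $\mathcal I=\ln\omega$. By Lemma 2.1, $\det\Omega=\omega$. Dividing (14) by (13) gives
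$$\frac{\mathcal I}{\mathcal J}\ge\pi m-\ln m-2\pi-\ln4-o(1).$$
Since $2\pi+\ln4<8$, Lemma 4.1 shows that for large $m$,
$$\frac{\mathcal E_0}{\operatorname{tr}(CXC')}>(\pi m-\ln m-8)\,\frac{\omega-1}{\ln\omega}. \tag{15}$$

**Full-state sensors.** Fix such an $m$. Replace $C$ by $C_\delta=\operatorname{diag}(1,\delta,\dots,\delta)$, and replace $Q$ by $\gamma(BB'+\delta I)$. At $(\delta,\gamma)=(0,1)$ this is equivalent to the plant just constructed.

The pairs remain observable and controllable, so $P^-$, $P$ and $X$ depend continuously on $(\delta,\gamma)$. Moreover, $\ln\det\Omega=\mathcal I$ is strictly increasing in $\gamma$. For small $\delta>0$ we can therefore choose $\gamma$ near 1 so that $\det\Omega=\omega$ and (15) still holds.

The change of state $x\mapsto C_\delta x$ now gives $C=I$ and $Q>0$. It changes neither the eigenvalues of $A$ nor the quantities in (15). Finally, Lemma 4.1 gives
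$$\mathcal E\le\operatorname{tr}(CXC')+3(n^{-1}+\lambda^K)\,\mathcal E_0 .$$
Taking $n$ large, and then $K$ large, proves part (b). ∎
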